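# Which Flow Does Trajectory Balance Learn? Tree Selection in Tabular GFlowNets with Sparse Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative flow network (GFlowNet) can realize one target distribution by many flows, and the trajectory balance loss vanishes on all of them. We ask which flow training picks. For tabular softmax policies under continuous-time gradient training, we show that sparse rewards select *trees*: flows with one trajectory per object.

First, consider training on a fixed dataset, with zero reward elsewhere and the normalizer held at its true value. On every finite acyclic state graph and for almost every initialization, if the loss tends to zero and the policies converge, then the limit flow is a tree. This holds when the backward policy is learned from a fixed full-support replay distribution. It also holds when the backward policy is tied to the forward policy, provided every state on the way to the data has a dead-end action. In that case every tree attracts an open set of initializations, and the size of the tree controls the asymptotic loss of a convergent run.

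Second, consider positive rewards, a learned normalizer, any smooth full-support training policy, and vanishing weight decay. From almost every initialization at which unregularized training converges to an exact solution, the strongly preferred edges of the final flow form a forest. Sparse rewards then give a flow quantitatively close to a tree. For a fixed training distribution, no convergence assumption is needed.

## 1. Introduction

A GFlowNet builds an object $x$ step by step and is trained to sample it in proportion to a reward $R(x)$ (Bengio et al., 2021). When $x$ can be built in many orders, the reward does not determine how probability is divided among them. That division, the *flow*, decides which substructures of $x$ receive credit for its reward.

Shen et al. (2023) showed experimentally that the choice of flow can change sample efficiency severalfold. They asked whether training prefers some flows to others. They found no evident preference in the trajectory balance (TB) objective. In a surrogate model that stores one number per trajectory, they identified a rich-get-richer effect described by a Pólya urn.

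Later work has mostly selected a flow by adding a criterion for the backward policy (Mohammadpour et al., 2024; Jang et al., 2024; Gritsaev et al., 2025). Gritsaev et al. (2026) encourage consistent generation orders with an entropy penalty, and note that the emergence of orders is poorly understood. Recent convergence theory bounds the loss and the sampling error (Hu et al., 2026), or freezes the backward policy (Brunswic, 2026). It does not say which exact solution is reached.

We study this question for Markovian softmax policies, with one logit per edge, that follow the expected TB gradient. We find a strong preference for flows with no trajectory entropy at all, given the object.

- **Only trees are selected (§3).** In fixed-data training with a known normalizer, almost every run whose policies converge with vanishing loss ends at a tree. With a tied backward policy this needs dead-end actions, and then every tree does occur.
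- **Small trees train faster (§4).** For such runs, the mass on zero-reward objects decays as $t^{-1/2}$. When dead ends are plentiful, the number of edges in the tree determines the leading constant of the loss up to a small factor.
- **Weight decay has the same effect for positive rewards (§5).** This result is for vanishing weight decay. It covers on-policy training with a learned normalizer, wherever unregularized training converges to an exact solution.

The mechanism is simple. Each state in use must learn to avoid its dead ends, and a state with more flow learns this faster. Gradient descent then sends it still more flow. The main work is to prove that this destabilizes split flows on an arbitrary graph, including those that have already abandoned some states.

We do not prove that the policies always converge without weight decay, and we make no claim about neural parametrizations. All proofs are in the appendix.

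## 2. Preliminaries

The Markov decision process (MDP) is a finite directed acyclic graph, possibly with parallel edges. It has a source $s_0$, from which every state is reachable, and a set of sinks $\mathcal X$. The target is $p^*(x)\propto R(x)$.

**Flows and trees.** We normalize flows to total mass one. We write $F(e)$ and $F(s)$ for edge and state flows, and $E_F=\{e:F(e)>0\}$. A *cycle* always means a cycle of the underlying undirected graph.

A flow is a *tree* if $E_F$ contains no cycle. Equivalently, its backward policy is deterministic at every visited state. At the other extreme, the uniform backward policy of Zhang et al. (2022), called MaxEnt, uses every trajectory to every rewarded object.

**Tabular trajectory balance.** The forward policy $P_F$ is a softmax of logits $\theta_e$ over the edges leaving each state. Its terminal distribution is $p_\theta$. A learned backward policy $P_B$ is a softmax of logits $\phi_e$ over the edges entering each state. The TB residual (Malkin et al., 2022) of a trajectory $\tau$ ending at $x$ is

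$$\delta(\tau)=\log\frac{Z\,P_F(\tau)}{R(x)\,P_B(\tau\mid x)}.$$

**Dead ends.** Fix a nonempty set $X\subsetneq\mathcal X$. A state is *live* if it has a path to $X$, and an edge is live if it enters a live state. A *dead end* is an edge from a live state to a state that is not live. At least one dead end exists.

Let $\zeta$ be the minimum, over live non-terminal states, of the fraction of outgoing edges that are dead ends. In the prepend/append MDP on strings, $\zeta$ is at least the fraction of letters that occur in no string of $X$.

**Definition 2.1 (Fixed-data training).** The reward is positive on $X$ and zero elsewhere, and $Z$ is held at $\sum_xR(x)$. Only trajectories ending in $X$ are used. The logits $w$ follow

$$\dot w=-\nabla\mathcal L,\qquad \mathcal L=\tfrac12\,\mathbb E_\mu[\delta^2],$$

in one of two regimes.

- *Learned.* Here $w=(\theta,\phi)$, and $\mu$ is a fixed distribution that is positive on all trajectories ending in $X$.
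- *Tied.* Here $w=\theta$ and $P_B(\tau\mid x)=P_F(\tau)/p_\theta(x)$. Thus $\delta=\log(p_\theta(x)/p^*(x))$, and $\mu$ is a fixed positive distribution on $X$.

The tied regime uses the sampling rule in the analysis of Shen et al. Draw $x\sim\mu$, draw a trajectory to $x$ in proportion to its current flow, and take a TB step on $\theta$ with $P_B$ treated as a constant. The expected step is $-\nabla\mathcal L$, because $\mathbb E[\nabla\log P_F(\tau)\mid x]=\nabla\log p_\theta(x)$.

**Definition 2.2 (Settling).** A run *settles* if $\mathcal L\to0$ and both policies converge at every live state. Its *limit flow* is the flow of the limiting forward policy. The logits themselves need not converge.

## 3. Flow Distribution under Trajectory Balance

**A dead end breaks a tie.** Suppose the source has two parallel edges to a rewarded object and one dead end $b$. In the tied regime, direct differentiation gives

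$$\dot\theta_1-\dot\theta_2=-\dot\theta_b\,\tanh\frac{\theta_1-\theta_2}{2}.$$

Training sends $\theta_b$ monotonically to $-\infty$, so any initial gap between the two good edges diverges. This one-state effect is a familiar property of the softmax; compare the squeezing effect of Ren and Sutherland (2025).

On a general graph, routes share states and must jointly preserve $p^*$. Moreover, each abandoned route has dead ends of its own, which continue to affect the gradient. The conclusion nevertheless survives.

**Theorem 3.1 (TB settles only on trees).** *Consider fixed-data training on any finite MDP. Outside a Lebesgue-null set of initial logits, the limit flow $F$ of every run that settles has the following property.*

1. *In the learned regime, $F$ is a tree.*
2. *In the tied regime, no cycle in $E_F$ contains an edge leaving a state that has a dead end. In particular, $F$ is a tree if $\zeta>0$.*

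**Remark 1.** Suppose $\mathcal L\to0$ and the flow converges to one that visits every live state. Then the run settles automatically. So whenever the MaxEnt flow contains a cycle of the kind above, almost no successful run converges to it.

**Why split flows are unstable.** Let $\ell=1-p_\theta(X)$ be the mass on zero-reward objects. Late in training, $2\mathcal L\approx\ell^2/N^2$. The factor $N\ge1$ is a Euclidean norm of the flow in the learned regime, and a constant in the tied regime.

On a logarithmic time scale, the logits of a settling run have a limiting velocity, much as in separable classification (Soudry et al., 2018). We show that these velocities define a probability distribution $\alpha$ on $E_F$. If flow is pushed around a cycle $\gamma$, the linearized dynamics have quadratic form

$$\frac{N''}{N}+\operatorname{Var}_{e\sim\alpha}\!\left(\frac{\gamma_e}{F(e)}\right) \tag{1}$$

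in that direction. Both terms are nonnegative. The abandoned states enter only through $\alpha$.

**Every tree can be selected.** The next result has no convergence hypothesis.

**Theorem 3.2.** *Consider the tied regime with $\zeta>0$, and let $F$ be any tree flow with terminal distribution $p^*$. There is a nonempty open set of initial logits from which $\mathcal L\to0$ and the flow of $P_F$ converges to $F$.*

## 4. Underfitting and Credit Assignment

Shen et al. observed that GFlowNets are slow to remove mass from low-reward objects. They proposed judging a flow by how much it helps the model match the target. In fixed-data training, both points can be made quantitative.

**Theorem 4.1 (The size of the flow sets the rate).** *Suppose a fixed-data run settles at $F$. Then $\Gamma=\lim_{t\to\infty}4t\,\mathcal L(t)$ exists and is positive, and*

$$\zeta|E_F|\le\Gamma\le|E_F|\quad\text{(tied)},\qquad \zeta|E_F|\le\Gamma\le2|E_F|\quad\text{(learned)}.$$

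*Moreover $\ell(t)\sim N\sqrt{\Gamma/(2t)}$ for a constant $N\ge1$. In the tied regime with $\mu=p^*$, we have $N=1$.*

A tree has few edges when objects share long initial parts of their trajectories. So shared substructures can speed up training even when no parameters are shared between states.

**The two-string setting.** Shen et al. consider two equally rewarded strings of length $n$ in the prepend/append MDP over an alphabet $\mathcal A$. Their longest common substring $s^*$ has length $k$. Suppose some letter occurs in neither string, so that $\zeta>0$.

- By Theorem 3.1, almost every settling run sends a share $0$, $\frac12$ or $1$ of the flow through $s^*$. A Pólya urn would instead give a continuously distributed limiting share.
- A tree whose two trajectories part at length $j$ has $2n-j$ edges. The smallest trees send both strings through a longest common substring, as the substructure guide of Shen et al. does.
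- We have $\zeta\ge1-2n/|\mathcal A|$. If $|\mathcal A|>2n(2n+1)$, Theorem 4.1 shows that a tied run settling on a smallest tree has strictly smaller $\Gamma$ than one settling on a larger tree.
- By Theorem 3.2, any tree that avoids $s^*$ also attracts an open set of tied runs.

**Remark 2.** In this setting TB concentrates credit without a guide, but it can concentrate it on the wrong substructures. A guide is useful for choosing among the trees.

## 5. Positive Rewards and Weight Decay

We now let $R$ be positive on all of $\mathcal X$ and learn $w=(\theta,\phi,\log Z)$. The training distribution $\mu_w$ may be any distribution that is positive on all trajectories and smooth in $w$. This includes on-policy sampling, with or without uniform exploration. With weight decay $\lambda$, training follows

$$\dot w=-\mathbb E_{\mu_w}[\delta\,\nabla\delta]-\lambda w. \tag{2}$$

Write $w_\lambda(t)$ for the solution. Let $\mathcal U$ be the set of initializations from which (2) with $\lambda=0$ converges to a point with $\delta\equiv0$.

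The *preference* of an edge $e$ from $s$ to $s'$ is

$$\pi_e=\log\frac{P_F(e)}{\text{geometric mean of }P_F(\cdot\mid s)}+\log\frac{P_B(e)}{\text{geometric mean of }P_B(\cdot\mid s')}.$$

**Theorem 5.1 (Preferred edges form a forest).** *The set $\mathcal U$ is open and contains every exact solution. If $\mu_w$ does not depend on $w$, then $\mathcal U$ is the whole parameter space. From every initialization in $\mathcal U$, the limit*

$$\lim_{T\to\infty}\ \lim_{\lambda\downarrow0}\ w_\lambda(T/\lambda)$$

*exists and is an exact solution. For almost every initialization in $\mathcal U$, it has the following properties.*

1. *The edges with $\pi_e>2$ form a forest.*
2. *Let $X\subsetneq\mathcal X$ be nonempty, with live edges $E_X$ and dead-end fraction $\zeta$. Put $\rho=p^*(\mathcal X\setminus X)$. The trajectories contained in that forest, at most one per object, carry flow at least*
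$$1-\rho-3|E_X|\,\rho^{\zeta/2}.$$

Part 1 holds for every positive reward. Part 2 is informative when $\zeta>0$ and the target concentrates on $X$. If $X$ is the set of reward maximizers, then $\rho$ decays exponentially in the reward exponent.

## 6. Discussion

The TB objective is indifferent among exact flows, but its gradient dynamics are not. In the settings above, learning to avoid low rewards makes the generation order of each object deterministic, or nearly so.

The choice of optimizer matters. For positive rewards and $a,b\in(0,1)$, consider simultaneous multiplicative updates on trajectories:

$$P_F\propto P_F^{1-a}(RP_B)^a,\qquad P_B(\cdot\mid x)\propto P_B^{1-b}P_F^{\,b}.$$

Modulo functions of $x$, these conserve $b\log P_F+a\log P_B$ and contract $\log P_F-\log P_B$. The limiting backward policy therefore has full support and does not depend on the reward.

Three questions remain open. Does almost every fixed-data run settle? Does Theorem 3.1 extend to on-policy training without weight decay? Which shared parametrizations preserve tree selection? Our proofs use the fact that the largest of a set of centered tabular logits is nonnegative, and this has no automatic analogue for neural networks.

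## A. Appendix: Proofs

Sections A.1–A.5 concern fixed-data training. Logits at states that are not live never move, so we omit them. The letters $c,C$ denote positive constants.

### A.1 Definitions

**Bounded coordinates.** A *failure* is a path from $s_0$ whose last edge is a dead end. The failures have total probability $\ell>0$. For a failure $\sigma$, put $\omega_\sigma=P_F(\sigma)/\ell$.

Let $\xi=(P_F,P_B,\omega)$ in the learned regime and $\xi=(P_F,\omega)$ in the tied regime. Let $\Xi$ be the subset of the corresponding product of closed simplices on which $p_\theta(x)>0$ for all $x\in X$. When $\mathcal L$ is small, $\xi$ stays in a compact subset of $\Xi$.

A function of $w$ is *tame* if it is the restriction of a smooth function of $\xi$ on $\Xi$. The gradient $\nabla\log P_F(\sigma)$ is a polynomial in $P_F$, and

$$g:=\nabla\log\ell=\sum_\sigma\omega_\sigma\nabla\log P_F(\sigma),\qquad \nabla\omega_\sigma=\omega_\sigma\big(\nabla\log P_F(\sigma)-g\big).$$

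Hence $J=\nabla\xi$ is tame, and so is the gradient of every tame function. Tame functions can be evaluated at limits where logits have diverged.

**Residuals.** In the learned regime, let $\mathcal H$ be the space of functions on trajectories to $X$ that are sums of edge weights. In the tied regime, let it be the space of functions on $X$. Give $\mathcal H$ the inner product of $L^2(\mu)$. It contains $\delta$ and the constants. Let $\mathcal H_0$ be its mean-zero subspace.

Write $\delta=m+d$, with $m$ constant and $d\in\mathcal H_0$. The derivative $D=\nabla d$ is tame. Since $\mathbb E_{p^*P_B}\exp\delta=1-\ell$, we have

$$\mathcal L=\tfrac12|d|^2+\tfrac12m^2,\qquad m=\log(1-\ell)-\Lambda,\qquad \Lambda=\log\mathbb E_{p^*P_B}\exp d. \tag{3}$$

We regard (3) as a function of $(d,\ell,P_B)$. In the tied regime it does not depend on $P_B$.

Let $1+\kappa$, with $\kappa\in\mathcal H_0$, represent the functional $a\mapsto\mathbb E_{p^*P_B}a$ on $\mathcal H$. Put

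$$N=\sqrt{1+|\kappa|^2},\qquad r=\ell/N,\qquad \Psi=\log r.$$

The functions $\kappa$, $N$, $r$ and $\nabla\Psi$ are tame.

In the tied regime, $N^2=\sum_xp^*(x)^2/\mu(x)$ is constant. In the learned regime, $1+\kappa$ depends linearly and injectively on the edge flow of $p^*P_B$. So $N$ is a Euclidean norm of that flow.

### A.2 Properties

The first property is the advantage decomposition, also used for tabular TB by Hu et al. (2026).

**Property 1.** *Fix edge weights $a_e$ and a possibly degenerate $P_F$. There is a direction $v$ in $\theta$, with $|v|\le C\max_e|a_e|$, such that*

$$\langle\nabla\log P_F(\sigma),v\rangle=\sum_{e\in\sigma}a_e-\bar a(s_0)$$

*for every failure or trajectory to $X$, denoted $\sigma$. Here $\bar a(s)$ is the expected weight collected from $s$ until the policy reaches $X$ or has crossed a dead end. Consequently $D$ maps onto $\mathcal H_0$ at every point of $\Xi$.*

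*Proof.* For $e$ from $s$ to $s'$, take $v_e=a_e+\bar a(s')-\bar a(s)$. The $P_F$-average of $v$ is zero at each state. So the derivative is $\sum_{e\in\sigma}v_e$, which telescopes. ∎

Let $\Pi$ be the orthogonal projection onto $\ker D$. Define the tame quantities

$$\nu=-(DD^\top)^{-1}D\nabla\Psi,\qquad V=-\Pi\nabla\Psi=-\nabla\Psi-D^\top\nu,$$

$$S=I+\kappa\kappa^\top,\qquad B=SDD^\top.$$

Put $y=\partial_d\mathcal L$, $\chi=y/r^2-\nu$ and $\|\chi\|^2=\langle\chi,S^{-1}\chi\rangle$. Define *slow time* by $du=r^2dt$.

**Property 2 (Fast and slow motion).** *Suppose $\mathcal L$ is small enough. Then $\frac{d}{dt}\|\chi\|\le-c\|\chi\|+C$. While $\chi$ is bounded,*

$$\frac{dw}{du}=V-D^\top\chi+O(r),\qquad r^2\frac{d\chi}{du}=-B\chi+O(r),\qquad 2\mathcal L=r^2(1+O(r)), \tag{4}$$

*where each $O(r)$ is $r$ times a smooth function of $(\xi,\chi)$. In that range, $\frac{d}{dt}\|\chi\|\le-c\|\chi\|+Cr$. It follows that $u\to\infty$, and that $\chi\to0$ if $\mathcal L\to0$.*

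*Proof.* Expanding (3) at $d=0$, $\ell=0$ gives

$$m=-\ell-\langle\kappa,d\rangle+O(|d|^2+\ell^2),\qquad y=Sd+\ell\kappa+O(|d|^2+\ell^2).$$

By the implicit function theorem, $d$ is a smooth function of $(y,\ell,P_B)$, with $|d|=O(|y|+\ell)$. The chain rule gives

$$\dot w=-D^\top y+\frac{m\ell}{1-\ell}\,g+m\,\partial_\phi\Lambda, \tag{5}$$

where $\partial_\phi\Lambda=\langle\nabla\kappa,d\rangle+O(|d|^2)$. The last term is absent in the tied regime. Also $\nabla y=SD+O(|d|+\ell)$. Therefore

$$\dot y=-By+O\big((|d|+\ell)|y|+r^2\big).$$

The time derivatives of $S$, $\nu$ and $\Psi$ are $O(|d|+\ell)$. Moreover,

$$\langle S^{-1}\chi,B\chi\rangle=|D^\top\chi|^2\ge c|\chi|^2.$$

These facts give the first inequality.

Now substitute $y=r^2(\chi+\nu)$ and $\ell=rN$. Since $S^{-1}\kappa=\kappa/N^2$, Taylor's theorem with smooth remainder gives

$$d=-\ell\kappa/N^2+O(r^2),\qquad m=-\ell/N^2+O(r^2).$$

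This proves the formula for $\mathcal L$. Since $\nabla\log N=\langle\nabla\kappa,\kappa\rangle/N^2$, the last two terms of (5) sum to $-r^2\nabla\Psi+O(r^3)$. This proves the formula for $dw/du$.

Next,

$$r^2\nabla\chi=SD+O(r). \tag{6}$$

Together with $DV=0$, this proves the formula for $d\chi/du$, and hence the second inequality.

Finally, $d\Psi/du$ is eventually bounded. If $u$ stayed bounded, then $r$ would stay bounded below, contradicting $du=r^2dt$. ∎

### A.3 Runs that settle

Fix a run that settles at $F$. Since $\delta\to0$, the flows of $P_F$ and of $p^*P_B$ both converge to $F$.

**Lemma A.1 (Limiting velocity).** *The coordinates $\xi$ converge to a point $\xi_\infty$, and $dw/du\to W:=V(\xi_\infty)$. At $\xi_\infty$, every tame function has derivative zero in direction $W$.*

*Proof.* We must show that $\omega$ converges. For a dead end $b$, let $\omega_b$ be the $\omega$-mass of the failures ending with $b$. Put $g_b=\nabla\log(\ell\omega_b)$.

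The conditional law of the failure given $b$ converges. In the tied regime, it is given by $P_B$ from the tail of $b$. In the learned regime, extend any two prefixes by a common suffix to $X$. Since $\delta\to0$, the law differs from that of $P_B$ by factors tending to one. Thus each $g_b$ converges, and it remains to treat the vector $(\omega_b)$.

Using limiting coefficients, define

$$Q(\omega)=\tfrac12\Big|\Pi\Big(\sum_b\omega_bg_b-\nabla\log N\Big)\Big|^2.$$

Apply Property 1 at the limiting policy, with weight one on $b$ and zero elsewhere. There $\bar a(s_0)=0$. We obtain $v^b\in\ker D$ with $\langle g_{b'},v^b\rangle=\mathbf 1[b=b']$. So the vectors $\Pi g_b$ are linearly independent, and $Q$ has a unique minimizer $\omega^*$ on the simplex.

By (4),

$$\frac{d}{du}\log\omega_b=-\partial_bQ+\sum_{b'}\omega_{b'}\partial_{b'}Q+o(1).$$

The usual Lyapunov function for replicator equations (Hofbauer and Sigmund, 1998) therefore satisfies

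$$\frac{d}{du}\mathrm{KL}(\omega^*\Vert\omega)=\langle\nabla Q(\omega),\omega^*-\omega\rangle+o(1)\le Q(\omega^*)-Q(\omega)+o(1).$$

Fix $\varepsilon>0$. At late times, the right side is below a negative constant whenever the divergence is at least $\varepsilon$. Hence the divergence tends to zero, and $\xi$ converges.

By (4), $dw/du\to W$, and so $d\xi/du\to JW$. Since $\xi$ converges, $JW=0$. ∎

For a logit shift $h$, the increments $d(w+h)-d(w)$ and $\Psi(w+h)-\Psi(w)$ are smooth functions of $(\xi,h)$. We can therefore compute derivatives of $d$ and $\Psi$ at $\xi_\infty$ from the limits of these increments.

Below, shifting an edge means shifting $\theta_e$ and, in the learned regime, $\phi_e$ by the same amount.

**Lemma A.2 (Two shifts).** *Let $\gamma$ be the signed indicator of a cycle in $E_F$, and put $F_a=F+a\gamma$ for small $a$. At $\xi_\infty$:*

1. *Shifting each $e\in E_F$ by $\log(F_a(e)/F(e))$ leaves $d$ and $\log\ell$ unchanged, and replaces $F$ by $F_a$.*
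2. *Shifting each $e\in E_F$ by $a$ leaves $d$ and $F$ unchanged, and lowers $\log\ell$ by $a$. This part does not require a cycle.*

*Proof.* Call a state *used* if $F(s)>0$. Write

$$\ell=\sum_{s\text{ used}}\Pr(\text{visit }s)\,f_s,$$

where $f_s$ is the probability of failing from $s$ without meeting another used state. Under either shift, $f_s$ changes only through the forward normalizer at $s$.

For the first shift, $F_a$ is a flow with the same source and terminal masses as $F$. The forward and backward normalizers at a used state are both multiplied by $F_a(s)/F(s)$. This factor is one at $s_0$ and on $X$. So all factors cancel in every learned residual, and $p_\theta$ is unchanged in the tied regime. In each term of $\ell$, the visit probability is multiplied by $F_a(s)/F(s)$ and $f_s$ by its inverse.

For the second shift, each normalizer at a used state is multiplied by $\exp a$, and the limiting policies do not change. A trajectory to $X$ begins and ends at used states. It therefore meets equally many shifted forward and backward normalizers, and its residual is unchanged. Each $f_s$ is multiplied by $\exp(-a)$. ∎

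For $e\in E_F$, let $\alpha_e=W_{\theta_e}+W_{\phi_e}$. Omit the second term in the tied regime.

**Lemma A.3.** *The weights $\alpha$ form a probability distribution on $E_F$. If $e\in E_F$ and a dead end $b$ leave the same state, then $W_{\theta_e}-W_{\theta_b}\ge|W|^2>0$ and $\alpha_e>0$.*

*Proof.* The direction of the second shift lies in $\ker D$, and $\Psi$ has derivative $-1$ along it. Since $W=-\Pi\nabla\Psi$, we get $\sum_e\alpha_e=1$. In particular, $W\ne0$.

Within each softmax, the coordinates of $\nabla\mathcal L$ sum to zero, and hence so do those of $W$. An edge with positive limiting probability has the largest velocity in its softmax. Otherwise a ratio of probabilities would diverge. Its velocity is therefore nonnegative, so $\alpha_e\ge0$.

Finally, $d\Psi/du\to-|W|^2$ and $N$ converges, so $u^{-1}\log\ell\to-|W|^2$. At a used state we have $P_F(b)\le C\ell$, while

$$u^{-1}\log P_F(b)\to W_{\theta_b}-W_{\theta_e}.$$

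This gives the stated gap. The largest entry of a nonconstant zero-sum vector is positive, so $\alpha_e>0$. ∎

**Proof of Theorem 4.1.** We have

$$\frac{d}{dt}r^{-2}=-2\frac{d\Psi}{du}\to2|W|^2.$$

By (4), $\Gamma=|W|^{-2}$, and $\ell=Nr$ has the stated asymptotics. Cauchy–Schwarz applied to $\sum_e\alpha_e=1$ gives both upper bounds.

For the lower bound, consider a used non-terminal state with $j$ outgoing edges in $E_F$ and $j'$ dead ends. The $j$ edges have a common forward velocity. By Lemma A.3, each dead end has velocity at least $|W|^2$ below it. The squares of these velocities therefore sum to at least

$$\frac{jj'}{j+j'}|W|^4\ge\zeta j|W|^4.$$

Summing over states gives $|W|^2\ge\zeta|E_F|\,|W|^4$. ∎

### A.4 Split flows are unstable

Call $\xi_\infty$ *bad* if it is the limit of a settling run whose flow contains a cycle excluded by Theorem 3.1.

**Lemma A.4.** *At a bad limit, $A=\nabla V$ maps into $\ker D$, is symmetric on $\ker D$, and has a positive eigenvalue.*

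*Proof.* Differentiating $DV=0$ gives $DAz=-\nabla^2d[z,W]$. This vanishes by Lemma A.1 applied to $D$. For $z,\tilde z\in\ker D$,

$$\langle\tilde z,Az\rangle=-\nabla^2\Psi[z,\tilde z]-\langle\nu,\nabla^2d[z,\tilde z]\rangle,$$

which is symmetric.

Let $h(a)$ be the first shift of Lemma A.2 for the excluded cycle. Let primes denote derivatives at $a=0$. Then $z=h'$ has entries $z_e=\gamma_e/F(e)$, and $h''$ has entries $-z_e^2$.

Since $d$ is constant along the shift, $Dz=0$ and $\nabla^2d[z,z]=-Dh''$. Using $D^\top\nu=-\nabla\Psi-W$, we obtain

$$\langle z,Az\rangle=-\Psi''-\langle W,h''\rangle=(\log N)''+\sum_e\alpha_ez_e^2.$$

We also have

$$\sum_e\alpha_ez_e=\langle W,z\rangle=-\Psi'=N'/N.$$

Combining these gives $\langle z,Az\rangle=N''/N+\operatorname{Var}_\alpha(z_e)$, which is (1).

In the learned regime, $N$ is a Euclidean norm of $F+a\gamma$, and $F,\gamma$ are linearly independent. Hence $N''>0$.

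In the tied regime, $N$ is constant, so the expression equals $\sum_e\alpha_ez_e^2$. This is positive by Lemma A.3. ∎

**Proof of Theorem 3.1.** The plan follows the saddle-avoidance arguments of Lee et al. (2016) and Panageas and Piliouras (2017). Our limits lie at infinity and the system (4) is singular there, so we prove the local statement directly.

*Step 1: an expanding cone.* Fix a bad limit $\xi_\infty$, and evaluate $A$, $B$, $J$ and $\|\cdot\|$ there. Let $U\subset\ker D$ be spanned by the eigenvectors of $A$ with positive eigenvalues. Let $\beta$ be the least of these eigenvalues.

By Lemma A.4, all other eigenvalues are real and nonpositive. Let $U_0$ be the complementary invariant subspace. Choose an inner product that makes $U$ and $U_0$ orthogonal and satisfies

$$\langle z,Az\rangle\ge\beta|z|^2\ \text{ on }U,\qquad\langle z,Az\rangle\le\tfrac\beta2|z|^2\ \text{ on }U_0.$$

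Write $z=z_++z_0$ for this splitting, and let $\mathcal K=\{z:|z_0|\le|z_+|\}$. On $\mathcal K$ we have $|Az|\ge c|z|$. Since $A=(\partial_\xi V)J$, it follows that

$$|Jz|\ge c|z|\quad\text{for all }z\in\mathcal K. \tag{7}$$

*Step 2: nearby runs separate.* Take $\eta>0$ small, and then $\eta'\ll\eta$. Let $\mathcal O$ be the open set of logits with

$$|\xi-\xi_\infty|+\mathcal L+|\chi|<\eta'.$$

Let $\mathcal N$ be the measurable set of points whose forward orbit stays in $\mathcal O$. We claim that no two points of $\mathcal N$ have equal $\chi$ and a difference $z\in\mathcal K$ with $0<|z|<\eta$.

Suppose two such points exist, and run each in its own slow time. Let $z(u)$ and $q(u)$ be the differences of their logits and of their values of $\chi$.

Since $\nabla r=r\nabla\Psi$, their values of $r$ have ratio $1+O(|z|)$. For the same reason, the remainders in (4) have Lipschitz constant $O(r)$ in $(w,\chi)$. So while $|z|\le\eta$,

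$$\frac{dz}{du}=Az+O(\eta|z|+|q|),\qquad r^2\frac{dq}{du}=-Bq+O(\eta|z|+\eta|q|).$$

Consider the region where $|z_0|\le|z_+|$ and $\|q\|\le\sqrt\eta\,|z_+|$. Inside it,

$$\frac{d|z_+|}{du}\ge(\beta-C\sqrt\eta)|z_+|,\qquad \frac{d|z_0|}{du}\le\tfrac\beta2|z_0|+C\sqrt\eta\,|z_+|.$$

Also, $\|q\|$ decreases whenever $\|q\|=\sqrt\eta\,|z_+|$. For small $\eta$, the region is therefore invariant and $|z_+|$ grows exponentially.

So $|z|$ reaches $\eta$ while $z\in\mathcal K$. By (7), the two values of $\xi$ then differ by at least $c\eta-C\eta^2>2\eta'$. This is impossible in $\mathcal O$, which proves the claim.

*Step 3: $\mathcal N$ is null.* By (6), $\chi$ is a submersion on $\mathcal O$, and $\ker\nabla\chi$ is close to the limiting $\ker D$. It therefore contains a vector interior to $\mathcal K$.

Around any point of $\mathcal O$, choose a small chart whose first coordinate lines keep $\chi$ constant and have all their chords in $\mathcal K$. By Step 2, each such line meets $\mathcal N$ at most once. Fubini's theorem shows that $\mathcal N$ is null.

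*Step 4: all bad limits.* By Lindelöf's theorem, countably many of the balls $\{|\xi-\xi_\infty|<\eta'/2\}$ cover the bad limits. A run with a bad limit has $\mathcal L\to0$ and $\chi\to0$. So at some integer time it lies in one of the corresponding sets $\mathcal N$.

The time-$t$ maps of the gradient flow are local diffeomorphisms, so their preimages of null sets are null. A countable union completes the proof. ∎

### A.5 Every tree occurs

**Proof of Theorem 3.2.** Set $\theta_e=K+\log F(e)$ on $E_F$ and $\theta_e=0$ elsewhere. Consider any initialization within distance $\exp(-K)$ of this point. In this proof, $o(1)$ refers to $K\to\infty$, uniformly in time.

Initially $\ell=\Theta(\exp(-K))$ and $\mathcal L=O(\exp(-2K))$. Since $\mathcal L$ decreases, the logits move by $o(1)$ up to time $K^2$. Initially $\chi=O(\exp K)$, so Property 2 gives $\chi=o(1)$ from time $K^2$ onward. We start slow time there.

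Call an edge an *exit* if it leaves a state of the tree but is not in $E_F$. By (5), $dw/du$ is the sum of $-(1+o(1))g$ and a bounded linear combination of the vectors $\nabla\log p_\theta(x)$. For every exit $e$, we have $g_e\ge-P_F(e)$ and $\partial_{\theta_e}\log p_\theta(x)=O(P_F(e))$. Hence

$$\frac{d\theta_e}{du}\le C\,P_F(e). \tag{8}$$

Fix a small constant $\varepsilon$. Let $u_1$ be the first time an exit has logit $1$ or probability $\varepsilon$. We show that $u_1=\infty$.

Let $v$ be the indicator vector of $E_F$. Before $u_1$, we have $Dv=O(\varepsilon)$. Every failure takes an exit, so $\langle g,v\rangle\le-1+O(\varepsilon)$. Thus $|\Pi g|\ge c$, and (4) gives

$$\log\ell\le C-K-cu.$$

Each non-terminal tree state $s$ is visited with probability at least $c$ and has a dead end $b$. If $M_s$ is its largest logit, then

$$M_s-\theta_b\ge K+cu-C.$$

The sum of the logits at $s$ is conserved and positive. So $\theta_b\ge-(\Delta-1)M_s$, where $\Delta$ is the maximum out-degree. It follows that $M_s\ge(K+cu-C)/\Delta$. Before $u_1$, every exit therefore satisfies

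$$P_F(e)\le C\exp\big(-(K+cu)/\Delta\big).$$

For large $K$, this bound is below $\varepsilon$ and has integral $o(1)$. By (8), $u_1=\infty$.

So all exit probabilities tend to zero, and so do $\ell$ and $\mathcal L$. Every limit point of the flow is supported on $E_F$ and has terminal distribution $p^*$. The only such flow is $F$. ∎

### A.6 Weight decay

We use three standard facts.

**(i) Reduction to a manifold** (Fenichel, 1979; Falconer, 1983; Katzenberger, 1991). Let a smooth vector field $G$ vanish on a submanifold $M$. Suppose that at each point of $M$, $\nabla G$ has $\operatorname{codim}M$ eigenvalues with negative real part.

Then the set of points whose orbit converges to a point of $M$ is open, and the limit map $\Phi$ is $C^1$ on it. On $M$, $\nabla\Phi$ is the projection onto the tangent space along the range of $\nabla G$.

Let $H$ be smooth, and solve $\dot w=G+\lambda H$ from a point $w_0$ of that open set. As $\lambda\downarrow0$, $w(T/\lambda)$ converges to the solution at time $T$ of

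$$\frac{d\hat w}{dT}=\nabla\Phi(\hat w)H(\hat w),\qquad\hat w(0)=\Phi(w_0).$$

This holds for each $T>0$ up to which $\hat w$ exists.

**(ii) Convergence** (Łojasiewicz, 1984). A relatively compact gradient trajectory of an analytic function on an analytic Riemannian manifold converges to a critical point.

**(iii) Saddle avoidance.** The initial points from which a smooth gradient flow converges to a critical point with a negative Hessian eigenvalue form a null set. This follows from the center-stable manifold theorem, as in Lee et al. (2016) and Panageas and Piliouras (2017).

The description of small weight decay as norm minimization along the solution manifold also appears in Boursier et al. (2025).

**Proof of Theorem 5.1.** Let $M=\{\delta\equiv0\}$. Apply the construction of Property 1 with all states live, and move $\log Z$ at rate $\bar a(s_0)$. This shows that $w\mapsto\delta$ is a submersion onto the space of edge s. Its derivative has a right inverse that is bounded uniformly in $w$. Hence $M$ is a closed analytic submanifold.

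For fixed $\mu$, apply the right inverse to $\delta$ itself. This gives a direction $v$ with $\langle\nabla\mathcal L,v\rangle=2\mathcal L$ and $|v|\le C\sqrt{\mathcal L}$. So $|\nabla\mathcal L|\ge c\sqrt{\mathcal L}$ everywhere. Every unregularized trajectory then has vanishing loss and finite length, so $\mathcal U$ is the whole space.

For general $\mu_w$, the Jacobian of the unregularized field on $M$ is

$$-\mathbb E_{\mu_w}[\nabla\delta\,\nabla\delta^\top].$$

It is symmetric and negative semidefinite, and its kernel is the tangent space of $M$. By (i), $\mathcal U$ is open, and the inner limit follows the gradient flow of $\frac12|w|^2$ on $M$. This flow is bounded, so it converges by (ii).

The map $\Phi$ is a submersion near $M$. Since it is constant along orbits, it is a submersion on all of $\mathcal U$. By (iii), for almost every initialization in $\mathcal U$, the final point is a critical point of $\frac12|w|^2$ on $M$ with positive semidefinite Hessian.

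A point of $M$ consists of a positive flow $F$ with terminal distribution $p^*$, together with one free additive constant per softmax. Up to these constants, $\theta_e=\phi_e=\log F(e)$. The value of $Z$ is the same throughout $M$. At a critical point, the logits of each softmax are centered, so $\pi_e=\theta_e+\phi_e$.

Let $\gamma$ be any cycle, and put $z_e=\gamma_e/F(e)$. Follow the curve $F+a\gamma$ in $M$, keeping the logits centered. Centering is an orthogonal projection, so

$$0\le\frac{d^2}{da^2}\Big|_{a=0}\tfrac12|w|^2=|w'|^2+\langle w,w''\rangle\le\sum_e(2-\pi_e)z_e^2.$$

Thus every cycle contains an edge with $\pi_e\le2$. This proves part 1.

For part 2, every edge has flow at most one, and every dead end has flow at most $\rho$. So each live edge satisfies

$$\pi_e\ge2\log F(e)+\zeta\log(1/\rho).$$

If $F(e)>3\rho^{\zeta/2}$, then $\pi_e>2\log3>2$, and $e$ lies in the forest.

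Trajectories that end outside $X$ carry flow $\rho$. Those that use a live edge outside the forest carry at most $3|E_X|\rho^{\zeta/2}$. All remaining trajectories lie in the forest, which contains at most one path from $s_0$ to each object. ∎
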